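\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\f}{\varphi}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\spn}{span}

\title{Interior null-controllability for beams and plates with structural damping:\\
a Schr\"odinger criterion and the threshold $\al=3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the positive Dirichlet Laplacian of a bounded domain $D\subset\bR^d$. We consider
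$$u_{tt}+A^2u+\rho A^\al u_t=\chi_\Omega f,\qquad \rho>0,\quad \al\in[0,2].$$
Avdonin, Edward and Ivanov proved null controllability for $d=1$, $\Omega$ open and $\al<3/2$, and left the range $\al\ge3/2$ open. For $\al<1$, $D$ smooth or convex, and $\Omega$ of positive measure, we prove that null controllability in every time is equivalent to observability of the Schr\"odinger group in every time $T$ with the loss $e^{-TA^\al}$, and we compare the two costs. For $\al\ge3/2$ and $\Omega$ not dense in $D$, we prove that no nonzero finite sum of eigenmodes can be brought to rest, and that finitely many additional scalar controls do not restore null controllability. For non-dense $\Omega$ it follows that null controllability holds exactly when $\al<3/2$ in three settings: sets of positive measure in an interval, open sets with the geometric control condition in a smooth domain, and nonempty open sets in a box. In the first two, the logarithm of the cost has the exact order $1/T$ for $\al\le1$, and $T^{-1/(3-2\al)}$ for $1<\al<3/2$, as $T\to0$.
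\end{abstract}

\section{Introduction}

Let $D\subset\bR^d$, $d\ge1$, be bounded, open and connected, and let $A=-\sum_i\partial_{x_i}^2$ be its Dirichlet Laplacian. We fix a real orthonormal basis $\{\f_n\}$ of eigenfunctions, with eigenvalues $a_n=\mu_n^2$, $\mu_n>0$. Powers of $A$ are taken in the spectral sense, and $X^p=Dom(A^{p/2})$. Given $\rho>0$, $\al\in[0,2]$ and a measurable set $\Omega\subset D$, we consider the system
\begin{align}
u_{tt}+A^2u+\rho A^\al u_t&=\chi_\Omega(x)f(x,t),\quad x\in D,\ t>0,\label{sys}\\
(u,u_t)|_{t=0}&=(u^0,u^1)\in X^2\times X^0.\label{init}
\end{align}
It describes a hinged beam or plate with structural damping, a model that goes back to \cite{CR}. Functions are complex valued, and $\|\cdot\|$, $\|\cdot\|_\Omega$ are the $L^2$ norms on $D$ and on $\Omega$.

The system is null controllable in time $T$ if for each $(u^0,u^1)$ some $f\in L^2(\Omega\times(0,T))$ gives $u(T)=u_t(T)=0$. The cost $K(T)$ is the least constant for which $f$ can always be chosen with
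$$\|f\|_{L^2(\Omega\times(0,T))}\le K(T)\big(\|Au^0\|^2+\|u^1\|^2\big)^{1/2}.$$
We put $K(T)=\infty$ when null controllability fails.

Avdonin, Edward and Ivanov \cite[Theorem 2]{AEI} proved that $K(T)<\infty$ for all $T>0$ if $D=(0,\pi)$, $\Omega$ is open and nonempty, and $\al<3/2$. They left the case $\al\ge3/2$ as an open problem. We improve their theorem in three ways. We give a necessary and sufficient condition in every dimension for $\al<1$. For non-dense $\Omega$, we solve the open problem, and we find the exact order of the cost for the beam.

Our positive results use the spectral inequality
\begin{equation}\label{spec}
\|v\|\le e^{C\sqrt L}\|v\|_\Omega,\qquad v\in E_L:=\spn\{\f_n:a_n\le L\},\quad L\ge1.
\end{equation}
It holds for every $\Omega$ of positive measure if $D$ is smooth or convex, and more generally if $D$ is Lipschitz and locally star-shaped \cite{AEWZ}.

We begin with weak damping. Let $\kappa_\al(T)\in(0,\infty]$ be the best constant in
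\begin{equation}\label{schr}
\|e^{-TA^\al}v\|\le\kappa_\al(T)\,\|e^{itA}v\|_{L^2(\Omega\times(0,T))},\qquad v\in L^2(D).
\end{equation}
For $\al=0$ this is exact observability of the Schr\"odinger equation. For $\al>0$ it is a weaker requirement, implied by observability with any finite loss of derivatives.

\begin{thm}\label{T1}
Assume \eqref{spec}, and let $\al\in[0,1)$, $\rho>0$. There is $c>0$ with the following property. For every $T_1>0$ there is $C>0$ such that, for $0<T\le T_1$,
$$K(T)\le e^{C/T}\big(1+\kappa_\al(cT)\big)^C,\qquad
\kappa_\al(T)\le e^{C/T}\big(1+K(cT)\big)^C .$$
In particular, the system \eqref{sys}--\eqref{init} is null controllable in every time (respectively, in some time) if and only if $\kappa_\al(T)<\infty$ for every $T$ (respectively, for some $T$).
\end{thm}

For $d\ge2$ the frequencies have no gap in general, and we do not use biorthogonal families. We divide the spectrum into windows. On a window at high frequency, each of the two evolutions is a holomorphic function of the generator of the other. Taylor expansion then turns observability of one equation into an inequality for finitely many time derivatives of solutions of the other. A multiplier with compact support in time isolates the windows, with errors small enough to be absorbed.

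Next we consider strong damping. A state is called \emph{finite} if $u^0$ and $u^1$ are finite linear combinations of the $\f_n$. The next theorem requires neither \eqref{spec} nor any regularity of $\partial D$.

\begin{thm}\label{T2}
Let $\al\in[3/2,2]$, $\rho>0$, and suppose $\Omega$ is not dense in $D$.

A) (Distributed control.) No nonzero finite state of \eqref{sys}--\eqref{init} can be brought to rest, in any time.

B) (Distributed and finite dimensional control.) Let $h^1,\dots,h^J\in L^2(D)$, and replace the right side of \eqref{sys} by
$$\chi_\Omega(x)f(x,t)+\sum_{i=1}^Jh^i(x)f^i(t),$$
with $L^2$ controls $f,f^1,\dots,f^J$. Then some finite state cannot be brought to rest in any time. Thus null controllability and spectral controllability both fail.
\end{thm}

For part A we pair the Laplace transform of a null control with the resolvent of $A$, applied to a function supported away from $\Omega$. Along the slowly decaying branch of frequencies, the moment equations remove the poles, and finite propagation speed gives exponential decay. Carlson's theorem forces the resulting function to vanish, and analytic continuation extends this to all modes and to both branches. Part B is reduced to part A by eliminating the scalar controls.

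\begin{remark}
``Not dense'' cannot be replaced by ``proper and open''. Removing a point from $(0,\pi)$ does not change the control operator, and for $\Omega=D$, $\al\in[3/2,2)$, null controllability holds by \cite{LT}.
\end{remark}

Our third result concerns fast controls. Put
$$\beta=\begin{cases}1,&0\le\al\le1,\\ 1/(3-2\al),&1<\al<3/2.\end{cases}$$

\begin{thm}\label{T3}
Let $\al\in[0,3/2)$ and $\rho>0$.

A) If $\Omega$ is not dense in $D$, there is $c>0$ with $K(T)\ge\exp(cT^{-\beta})$ for all small $T$.

B) Assume \eqref{spec}. If $\al<1$, assume also that $\kappa_\al(T)\le e^{C'/T}$ for some $C'$ and all $T\le1$. Then there is $C>0$ with $K(T)\le\exp(CT^{-\beta})$ for $T\le1$.
\end{thm}

Known results on the Schr\"odinger equation now give the following.

\begin{cor}\label{C1}
Let $\al\in[0,2]$, $\rho>0$, $T>0$. Suppose $\Omega$ is not dense in $D$, and one of the following holds:

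(a) $D=(0,\pi)$ and $\Omega$ has positive measure;

(b) $D$ is smooth, $\Omega$ is open, and the Dirichlet wave equation is exactly controllable from $\Omega$ in some time (as under the geometric control condition of \cite{BLR});

(c) $D$ is a rectangular box and $\Omega$ is open and nonempty.

\noindent Then the system \eqref{sys}--\eqref{init} is null controllable in time $T$ if and only if $\al<3/2$. In cases (a) and (b), for $\al<3/2$, we have $\log K(T)\asymp T^{-\beta}$ as $T\to0^+$.
\end{cor}

\begin{cor}\label{C2}
Assume \eqref{spec}, with $\Omega$ not dense in $D$. The set $I$ of those $\al\in[0,2]$ for which the system is null controllable in every time does not depend on $\rho>0$. It is an interval, and
$$(1/2,3/2)\subset I\subset[0,3/2).$$
Both extremes occur for $d=2$.
\end{cor}

After a discussion of earlier work, Section \ref{S2} collects the tools. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{S3} and \ref{S4}. Section \ref{S5} contains the proofs of Theorem \ref{T3} and the corollaries.

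\subsection{Literature review}

We start with Theorem \ref{T1}. Lasiecka and Triggiani \cite{LT} studied controls acting on all of $D$. For local controls on a smooth domain, Miller \cite{M3} derived null controllability from \eqref{spec} when $\al\in(1/2,3/2)$. That part of Corollary \ref{C2} is therefore his. For beams, see \cite{ET,Mi} for $\al=1$, \cite{E} for weak damping, and \cite{AEI} for all $\al<3/2$. The recent papers \cite{AE1,AE2,AE3} concern boundary control and are not used here. We know of no earlier necessary and sufficient condition for local interior control of plates with $0<\al\le1/2$. In this range the dissipation does not compensate, in small time, for the constant in \eqref{spec}.

The inequality on a window, Lemma \ref{window} below, is related to the wave packet criterion of \cite{RTTT}. Multipliers with compact support in time are a standard tool, used for instance in \cite{SAI}. Other transfers of controllability go from waves to the Schr\"odinger equation \cite{M1,M2}, and from resolvent estimates to parabolic equations \cite{DM}.

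The closest results to Theorem \ref{T2} concern the fractional heat equation, which the slow branch of \eqref{sys} resembles. Koenig \cite{K1,K2} disproved its null controllability for exponents at most $1/2$ in flat settings without boundary, such as the circle. For the half-heat equation on the circle, no nonzero analytic state can be steered to zero from a strict arc; see Hartmann and Koenig \cite[Corollary 1.13]{HK}. These proofs use explicit Fourier expansions, whereas ours applies to every bounded domain. When $d=1$ and there is no distributed control, the failure of controllability in part B is \cite[Theorem 1C]{AEI}, and we use the Blaschke condition as that paper does.

We turn to the cost. For $\al=1$, Miller \cite{M3} obtained $\exp(CT^{-p})$ for every $p>1$, and $p=1$ under a geometric condition. Our upper bound for $\al\ge1$ is an application of his later form \cite{M4} of the Lebeau--Robbiano method \cite{LR}, and we claim no novelty for it. For $\al\in(1/2,1)$ that method gives the exponent $1/(2\al-1)$, which Corollary \ref{C1}(b) lowers to $1$. For the beam with open $\Omega$ and $\al\le1$, the upper bound $e^{C/T}$ is in \cite{AEI}. For $\al\in(1,3/2)$ the arXiv version of \cite{AEI} prints the exponent $1/(3\al-2)$. Theorem \ref{T3} shows that it must be replaced by $1/(3-2\al)$, which may be what was intended. Our lower bound combines Gaussian wave packets, as in \cite{K2}, with finite propagation speed, as in \cite{CGT,M1}.

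\section{Frequency set, multiplier and resolvent}\label{S2}

\subsection{Frequency set and observability}

In the variable $Z=(Au,u_t)\in\cH:=L^2(D)^2$, the free equation is $Z'=MZ$, where $M$ acts on the $n$th Fourier coefficient by
$$M_n=\begin{pmatrix}0&a_n\\-a_n&-\rho a_n^\al\end{pmatrix}.$$
As $M_n+M_n^*\le0$, the semigroup $e^{tM}$ is contractive. Solutions of \eqref{sys} are defined by Duhamel's formula. For $Z=(Z^1,Z^2)$ let $\cC Z=Z^2|_\Omega$. Changing the sign of $Z^1$ turns $M$ into $M^*$ and preserves $\cC$. So, by duality \cite[Theorem 2.44]{Co}, $K(T)$ is the best constant in
\begin{equation}\label{obs}
\|e^{TM}Z\|\le K(T)\|\cC e^{tM}Z\|_{L^2(\Omega\times(0,T))}.
\end{equation}
It suffices to prove such inequalities for finite $Z$.

The eigenvalues of $M_n$ are the roots of $p(\cdot,\mu_n)$, where
$$p(\la,\xi)=\la^2+\rho\xi^{2\al}\la+\xi^4,\qquad\Re\xi>0.$$
A root $\la$ has the eigenvector $(a_n/\la,1)$. For $\Re\xi$ large, one root of $p(\cdot,\xi)$ is the holomorphic function
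\begin{equation}\label{phi}
\phi(\xi)=\begin{cases}
-\frac\rho2\xi^{2\al}+i\xi^2\sqrt{1-\rho^2\xi^{4\al-4}/4},&\al<1,\\[2pt]
\frac12\big(-\rho+\sqrt{\rho^2-4}\big)\xi^2,&\al=1,\\[2pt]
-2\xi^{4-2\al}\big/\big(\rho+\sqrt{\rho^2-4\xi^{4-4\al}}\big),&\al>1.
\end{cases}
\end{equation}
It satisfies $|\phi(\xi)|\le C|\xi|^q$, with $q=\min(2,4-2\al)$.

\begin{lemma}\label{low}
Assume \eqref{spec}, and let $\rho\ge0$. For $L\ge1$ and $V\in E_L\times E_L$,
$$\|V\|\le e^{C\sqrt L}\big(\|\cC V\|_\Omega+\|\cC MV\|_\Omega\big).$$
\end{lemma}
{\bf Proof:} Apply \eqref{spec} to $V^2$ and $(MV)^2$, and use $V^1=-A^{-1}(MV)^2-\rho A^{\al-1}V^2$. Here the superscripts denote components. $\Box$

\subsection{A multiplier}

Let $\ga\in(0,1)$. There is a smooth $\eta\ge0$, supported in $[0,1]$, with $\int\eta=1$ and $\|\eta^{(m)}\|_{L^1}\le(C_\eta m^{1/\ga})^m$ for $m\ge1$; see \cite[Theorem 1.3.5]{Ho}. Put
$$\Phi(\zeta)=\int_0^1\eta(t)e^{t\zeta}\,dt.$$

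\begin{lemma}\label{mult}
Let $W$ act on a finite dimensional Hilbert space, with $W+W^*\le0$. Then $\|\Phi(W)\|\le1$ and $\|\Phi(W)-1\|\le\|W\|$. Moreover, there is $B\ge1$, depending only on $\eta$ and $\ga$, such that
$$s\ge1,\quad\|W^{-1}\|\le2/s\quad\Longrightarrow\quad 2s\,\|\Phi(BW)\|\le e^{-2s^\ga}.$$
\end{lemma}
{\bf Proof:} The first two claims follow from $\|e^{tW}\|\le1$. Integration by parts gives
$$\Phi(BW)=(-BW)^{-m}\int_0^1\eta^{(m)}(t)e^{tBW}dt .$$
For $m=\lfloor(Bs/(2eC_\eta))^\ga\rfloor$ this has norm at most $e^{-m}$. The last claim follows for $B$ large. $\Box$

\subsection{The resolvent away from the control set}

Suppose $\Omega$ is not dense. Fix a closed ball of radius $2\ell$ contained in $D\setminus\Omega$, and let $U$ be the concentric open ball of radius $\ell$.

\begin{lemma}\label{res}
(1) For $\psi\in C_c^\infty(U)$ and $\xi\notin\bR$,
$$\|(A-\xi^2)^{-1}\psi\|_\Omega\le\frac{e^{-\ell|\Im\xi|}}{|\xi|\,|\Im\xi|}\|\psi\|.$$

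(2) For each real $k\ge1$ there is $R_k\in[k,k+1]$ such that $\|(A-\xi^2)^{-1}\|\le Ck^d$ on the line $\Re\xi=R_k$.

(3) There is $b>0$ such that, for each $\mu\ge1$, some $\psi_\mu\in C_c^\infty(U)$ of norm $1$ has a projection of norm at least $1/2$ on $\spn\{\f_n:|\mu_n-\mu|\le b\}$. In particular, the gaps of $\{\mu_n\}$ are bounded.
\end{lemma}
{\bf Proof:} (1) We may take $\Im\xi>0$. Then
$$(A-\xi^2)^{-1}\psi=\frac i\xi\int_0^\infty e^{it\xi}\cos(t\sqrt A)\psi\,dt.$$
For $t\le\ell$ the wave $\cos(t\sqrt A)\psi$ coincides with the wave in $\bR^d$ having the same data, and so it vanishes on $\Omega$.

(2) Comparison with a cube containing $D$ gives $\#\{n:\mu_n\le k+2\}\le Ck^d$. Hence some $R_k\in[k,k+1]$ is at distance at least $ck^{-d}$ from every $\mu_n$. On the line we have $|\mu_n^2-\xi^2|\ge|\mu_n-R_k|$.

(3) Let $\psi_\mu=e^{i\mu x_1}\psi_0$, with $\psi_0\in C_c^\infty(U)$ of norm $1$. Then $\|(A-\mu^2)\psi_\mu\|\le C\mu$, so $\|(\sqrt A-\mu)\psi_\mu\|\le C$. Take $b=2C$. $\Box$

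\section{Proof of Theorem \ref{T1}}\label{S3}

In this section $\al\in[0,1)$. We obtain both inequalities from one comparison between two damping constants $\rho,\rho'\ge0$. The operator $M$ corresponds to $\rho$. Write
$$\la_\rho(a)=-\frac\rho2a^\al+ia\sqrt{1-\rho^2a^{2\al-2}/4},$$
so that $\la_0(a)=ia$. Fix an integer $j_0\ge1$ so large that $\max(\rho,\rho')j_0^{\al-1}\le1$ and
\begin{equation}\label{der}
|\la_\rho'(a)-i|\le1/2,\qquad|\la_{\rho'}'(a)-i|\le1/2\qquad(\Re a\ge j_0).
\end{equation}

We split $\cH$ into finite dimensional subspaces, invariant under $M$ and $A$. For $j\ge j_0$ let
$$\cH_j=\spn\big\{(a_n/\la_\rho(a_n),1)\,\f_n:\ j\le a_n<j+1\big\},$$
and let $\cH_{-j}$ be its complex conjugate. Let $\cH_0=(\spn\{\f_n:a_n<j_0\})^2$, and $\cH_j=\{0\}$ for $0<|j|<j_0$. For $a_n\ge j_0$ we have $|\la_\rho(a_n)|=a_n$. The two eigenvectors of $M_n$ therefore have length $\sqrt2$, and their determinant has modulus at least $\sqrt3$. So each $Z$ is uniquely a sum $\sum_{j\in\bZ}Z_j$ with $Z_j\in\cH_j$. With $\jb j=1+|j|$ we have, uniformly for $0\le T\le T_1$,
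\begin{equation}\label{riesz}
\|e^{-TA^\al}Z\|^2\asymp\sum_je^{-2T\jb j^\al}\|Z_j\|^2,\qquad
\|e^{TM}Z\|\asymp\|e^{-\rho TA^\al/2}Z\|.
\end{equation}
Since $\la_\rho(a)=ia+O(a^\al)$, there is $C_0\ge1$ such that $r_j:=C_0\jb j^\al$ satisfies
\begin{equation}\label{rj}
\|(M-ij)|_{\cH_j}\|\le r_j\quad(j\in\bZ),\qquad|\la_\rho(j)-ij|\le r_j\quad(j\ge j_0).
\end{equation}
Let $\cK_\rho(T)$ be the best constant in
$$\|e^{-TA^\al}Z\|\le\cK_\rho(T)\|\cC e^{tM}Z\|_{L^2(\Omega\times(0,T))}.$$

\begin{prop}\label{comp}
Assume \eqref{spec}, and let $\rho,\rho'\ge0$. There is $c_0>0$, and for each $T_1$ there is $C$, such that the following holds. Let $0<T\le T_1$ and $S=c_0T$. Suppose that, for some $\kappa<\infty$,
\begin{equation}\label{hyp}
\|e^{-SA^\al}v\|\le\kappa\,\|e^{t\la_{\rho'}(A)}v\|_{L^2(\Omega\times(0,S))},\qquad v\in\spn\{\f_n:a_n\ge j_0\}.
\end{equation}
Then $\cK_\rho(T)\le e^{C/T}(1+\kappa)^C$.
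\end{prop}

{\bf Proof:} Fix $\ga\in(\al,1)$, and take $\Phi$ and $B$ from Lemma \ref{mult}. Put
$$\delta=\frac T{16C_0},\qquad S=\frac\delta{200B};$$
this defines $c_0$. For $j\in\bZ$ set
$$N_*=\big\lceil C_*\big(\delta^{-1}+\log(1+\kappa)\big)\big\rceil,\qquad
N=N_*+\lceil8\delta r_j\rceil,\qquad L=\frac{BN}\delta,\qquad Y=\frac{M-ij}L.$$
Note that $N$, $L$ and $Y$ depend on $j$. The constant $C_*\ge8$ will be large, independently of $j$, $T$ and $\kappa$. Until the last line of the proof, the constants $C$ do not depend on it. The definitions give
\begin{equation}\label{par}
r_j\le\frac L{8B},\qquad L\le\frac{BN^2}{C_*},\qquad\kappa\le e^{N/8},\qquad SL=\frac N{200}.
\end{equation}
Also $N\ge C_*/T_1$ and $L\ge C_*/T_1^2$. Thus we may assume that $N$ and $L$ exceed any fixed number; in particular $L\ge j_0$.

For $k\in\bZ$ let $s_k=|k-j|/L$. By \eqref{rj} and the subadditivity of $t\mapsto t^\al$, on $\cH_k$ we have
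$$\Big\|Y-i\frac{k-j}L\Big\|\le\frac{r_k}L\le\frac18+C_0L^{\al-1}\max(1,s_k)^\al\le\frac12\max(1,s_k).$$
Hence, on $\cH_k$,
\begin{equation}\label{Y}
\|Y\|\le2\max(1,s_k),\qquad\text{and}\qquad\|Y^{-1}\|\le2/s_k\ \text{ if }s_k>1.
\end{equation}

\begin{lemma}\label{window}
If $C_*$ is large enough, then for every $j\in\bZ$ and $V\in\bigoplus_{|k-j|\le L}\cH_k$,
$$\|V\|\le e^{N/2}\max_{0\le m\le N}\|\cC Y^mV\|_\Omega .$$
\end{lemma}
{\bf Proof:} Denote the maximum by $\mathfrak m$. Suppose first that $|j|\le20L$. Then $V\in E_{22L}\times E_{22L}$. Since $M=LY+ij$, Lemma \ref{low} gives $\|V\|\le e^{C\sqrt L}\mathfrak m$. By \eqref{par}, $C\sqrt L\le N/2$ for $C_*$ large.

By complex conjugation it remains to treat $j>20L$. In this case $V=(A\la_\rho(A)^{-1}v,v)$ and $\|V\|=\sqrt2\|v\|$, where $v$ involves only eigenvalues with $|a_n-j|\le L+1$.

The disc $|a-j|\le16L$ lies in $\Re a\ge j_0$. On its boundary, for $|\zeta|<7$, \eqref{der} and \eqref{rj} give
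$$\big|\big(\la_\rho(a)-ij-L\zeta\big)-i(a-j)\big|\le r_j+8L+7L<16L.$$
By Rouch\'e's theorem, the equation $\la_\rho(a)=ij+L\zeta$ has exactly one solution $a(\zeta)$ in the disc, and it is holomorphic in $\zeta$. By \eqref{der}, $\Re\la_{\rho'}\le24L$ on the disc. So for $0\le t\le S$ Cauchy's inequalities give
$$F_t(\zeta):=e^{t\la_{\rho'}(a(\zeta))}=\sum_{m\ge0}c_m(t)\zeta^m,\qquad|c_m(t)|\le e^{24SL}6^{-m}.$$

On the $n$th mode of $V$, the operator $Y$ is multiplication by $\zeta_n=(\la_\rho(a_n)-ij)/L$. We have $|\zeta_n|\le2$ by \eqref{Y}, and $a(\zeta_n)=a_n$ by uniqueness. Thus the second component of $F_t(Y)V$ is $e^{t\la_{\rho'}(A)}v$, and $\|\cC Y^mV\|_\Omega\le2^m\|v\|$ for all $m$. Splitting the series at $m=N$, we get
$$\|e^{t\la_{\rho'}(A)}v\|_\Omega\le e^{24SL}\big(2\mathfrak m+3^{-N}\|v\|\big).$$
The eigenvalues involved satisfy $a_n^\al\le(2j)^\al\le2r_j\le L$. Hence \eqref{hyp} and \eqref{par} yield
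$$\|v\|\le\kappa\sqrt S\,e^{25SL}\big(2\mathfrak m+3^{-N}\|v\|\big)\le\sqrt{T_1}\,e^{N/4}\big(2\mathfrak m+3^{-N}\|v\|\big).$$
For $N$ large the last term is absorbed, and the lemma follows. $\Box$

\medskip
We return to the proposition. Let $Z$ be finite, and put $P=\Phi(BY)^N$. On $\cH_j$ we have $\|BY\|\le1/8$, so Lemma \ref{mult} gives $\|Z_j\|\le(8/7)^N\|PZ_j\|\le e^{N/7}\|PZ_j\|$. The same lemma and \eqref{Y} give
$$\|Y^mPZ_k\|\le e^{-2Ns_k^\ga}\|Z_k\|\qquad(s_k>1,\ 0\le m\le N).$$
Apply Lemma \ref{window} to $V=\sum_{s_k\le1}PZ_k$, and note that $\|PZ_j\|\le C\|V\|$ by \eqref{riesz}. As $Ce^{N/7+N/2}\le e^N$ for $N$ large, we find
\begin{equation}\label{local}
\|Z_j\|\le e^N\max_{0\le m\le N}\|\cC Y^mPZ\|_\Omega+\sum_{k:\,s_k>1}e^{-Ns_k^\ga}\|Z_k\|.
\end{equation}

The first term is controlled by the observation $y(t)=\cC e^{tM}Z$. Indeed, let $\zeta=(\la-ij)/L$. Since $NB/L=\delta$, we can write
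$$\zeta^m\Phi(B\zeta)^N=\int_0^\delta g(t)e^{\la t}dt$$
with $g$ smooth and supported in $[0,\delta]$. Then $\cC Y^mPZ=\int_0^\delta g(t)y(t)\,dt$. Take $\la=i\omega$ with $\omega$ real, and $s=|\omega-j|/L$. By Lemma \ref{mult}, the modulus of the displayed function is at most $1$ for $s\le1$, and at most $e^{-2Ns^\ga}\le s^{-2}$ for $s>1$. In both cases it is at most $4L^2\jb{\omega-j}^{-2}$. Parseval's formula gives
$$\|\cC Y^mPZ\|_\Omega\le L^2y_j,\qquad
y_j:=\int_\bR\jb{\omega-j}^{-2}\Big\|\int_0^\delta e^{-i\omega t}y(t)\,dt\Big\|_\Omega d\omega .$$
By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{bessel}
\sum_jy_j^2\le C\|y\|^2_{L^2(\Omega\times(0,\delta))}.
\end{equation}

We now multiply \eqref{local} by $w_j=e^{-T\jb j^\al}$. Since $16\delta r_j=T\jb j^\al$ and $L\le BN^2$,
$$w_je^NL^2\le w_je^{2N}\le e^{2N_*+2}.$$
For $s_k>1$ and $L$ large,
$$\log(w_j/w_k)\le T|k-j|^\al=16C_0BL^{\al-1}Ns_k^\al\le\tfrac12Ns_k^\ga .$$
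For $N$ large we also have
$$e^{-Ns_k^\ga/2}\le e^{-N/4}s_k^{-2}=e^{-N/4}L^2|k-j|^{-2}\le\tfrac18|k-j|^{-2}.$$
Altogether, for every $j\in\bZ$,
$$w_j\|Z_j\|\le e^{2N_*+2}y_j+\frac18\sum_{k\ne j}\frac{w_k\|Z_k\|}{|k-j|^2}.$$
The convolution on the right has norm at most $\pi^2/24<1/2$ on $\ell^2(\bZ)$, so it can be absorbed. By \eqref{riesz}, \eqref{bessel} and $\delta\le T$, we obtain $\cK_\rho(T)\le Ce^{2N_*}$. With $C_*$ now fixed, this is the required bound. $\Box$

\medskip
We can now finish the proof of Theorem \ref{T1}. Let $\rho>0$ and $\theta=\min(\rho/2,2/\rho)\le1$. By \eqref{obs} and \eqref{riesz},
$$K(T)\le C\cK_\rho(\theta T),\qquad\cK_\rho(T)\le CK(\theta T)\qquad(T\le T_1).$$
First use Proposition \ref{comp} with the pair $(\rho,0)$. Then \eqref{hyp} holds with $\kappa=\kappa_\al(S)$, if this is finite, and the first inequality of the theorem follows.

Next use it with the pair $(0,\rho)$. Testing the definition of $\cK_\rho(S)$ on $Z=(A\la_\rho(A)^{-1}v,v)$ shows that \eqref{hyp} holds with $\kappa=\cK_\rho(S)$, if this is finite. Testing the definition of $\cK_0(T)$ on $Z=(-iv,v)$ shows that $\kappa_\al(T)\le\cK_0(T)$. The second inequality follows. Since $K$ and $\kappa_\al$ are nonincreasing, the same $c$ can be used in both. $\Box$

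\section{Proof of Theorem \ref{T2}}\label{S4}

We first write the moment problem. Let $F\in L^2(D\times(0,T))$ be the right side of the equation, extended by zero for $t>T$, and let $\hat F(\la)=\int_0^Te^{-\la t}F(\cdot,t)\,dt$. A subscript $n$ denotes the $n$th Fourier coefficient. The Laplace transform of $u_n(t)$ is
\begin{equation}\label{mom}
\frac{\hat F_n(\la)+u_n^1+(\la+\rho\mu_n^{2\al})u_n^0}{p(\la,\mu_n)}.
\end{equation}
For $t>T$, $u_n$ is an exponential polynomial. Hence $F$ brings $(u^0,u^1)$ to rest at time $T$ if and only if \eqref{mom} is entire for every $n$.

\medskip
{\bf Proof of part A.} Suppose $F=\chi_\Omega f$ brings a finite state to rest. Fix $\psi\in C_c^\infty(U)$, and define
$$G(\la,\xi)=\int_\Omega\hat F(\la)\,(A-\xi^2)^{-1}\psi\,dx=\sum_n\frac{\hat F_n(\la)\psi_n}{\mu_n^2-\xi^2}.$$
This function is entire in $\la$ and meromorphic in $\Re\xi>0$, with at most simple poles at the $\mu_n$. Choose $R>2$ so that $\phi$ is holomorphic for $\Re\xi>R-1$, and $u_n^0=u_n^1=0$ for $\mu_n>R-1$. For these $n$, \eqref{mom} gives $\hat F_n(\phi(\mu_n))=0$. Therefore
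$$H(\xi)=G(\phi(\xi),\xi)$$
is holomorphic for $\Re\xi>R-1$.

We claim that $H=0$. Since $\|\hat F(\la)\|\le Ce^{T|\Re\la|}$, Lemma \ref{res}(1) gives
\begin{equation}\label{Hb}
|H(\xi)|\le Ce^{T|\Re\phi(\xi)|-\ell|\Im\xi|}\qquad(\Re\xi\ge R,\ |\Im\xi|\ge1).
\end{equation}
As $\al\ge3/2$, we have $|\phi(\xi)|\le C|\xi|$. Use Lemma \ref{res}(2) and the maximum principle on the rectangles $R_k\le\Re\xi\le R_{k+2}$, $|\Im\xi|\le1$. Together with \eqref{Hb}, this shows that $|H(\xi)|\le Ce^{C|\xi|}$ throughout $\Re\xi\ge R$.

On the line $\Re\xi=R$ we have $\Re\phi(\xi)=o(|\xi|)$. For $\al>3/2$ this holds because $q<1$. For $\al=3/2$ it holds because $\phi(\xi)=-\xi/\rho+O(1/|\xi|)$, by \eqref{phi}. So $H$ decays exponentially on this line. Carlson's theorem \cite[\S5.8]{Ti} states that a function which is holomorphic and of exponential type in a closed half-plane, and decays exponentially on the boundary line, is zero. This proves the claim.

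Next we pass to all modes. The remainder of $G(\cdot,\xi)$ on division by $p(\cdot,\xi)$ is
\begin{equation}\label{herm}
g_0(\xi)+g_1(\xi)\la=\frac1{2\pi i}\oint\frac{G(z,\xi)}{p(z,\xi)}\,(z+\la+\rho\xi^{2\al})\,dz,
\end{equation}
where the contour encloses both roots. The contour can be kept fixed locally in $\xi$, so $g_0,g_1$ are meromorphic in $\Re\xi>0$. By the claim, $g_0+g_1\phi=0$ for $\Re\xi>R$. If $g_1\not\equiv0$, analytic continuation gives
$$\rho^2\xi^{4\al}-4\xi^4=\big(\rho\xi^{2\al}-2g_0(\xi)/g_1(\xi)\big)^2,\qquad\Re\xi>0.$$
This is impossible, because the left side has a simple zero at $\xi=(2/\rho)^{1/(2\al-2)}$. Thus $g_0=g_1=0$.

Let $\mu^2$ be any eigenvalue of $A$. Multiply \eqref{herm} by $\mu^2-\xi^2$ and let $\xi\to\mu$. We see that $\sum_{\mu_n=\mu}\hat F_n(\la)\psi_n$ is divisible by $p(\la,\mu)$. By \eqref{mom}, so is
$$\sum_{\mu_n=\mu}\big(u_n^1+(\la+\rho\mu^{2\al})u_n^0\big)\psi_n .$$
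This polynomial in $\la$ has degree at most one, so it is zero. As $\psi$ was arbitrary, the projections of $u^0$ and $u^1$ on the eigenspace vanish on $U$. They are real analytic and $D$ is connected, so they vanish on $D$. Hence $u^0=u^1=0$.

\medskip
{\bf Proof of part B.} For $n$ large, say $n\ge n_0$, let $\la_n=\phi(\mu_n)<0$ and $e_n=(\f_n,\la_n\f_n)$. For a finite sum $\sum c_ne_n$, the expression \eqref{mom} equals
\begin{equation}\label{mom2}
\frac{\hat F_n(\la)}{p(\la,\mu_n)}+\frac{c_n}{\la-\la_n},
\end{equation}
the last term being absent for $n<n_0$. Let $\cR$ be the ring of Laplace transforms of compactly supported complex measures on $[0,\infty)$. If $\Theta\in\cR$, then $\Theta\hat F$ is again the transform of an $L^2$ function with bounded support in time. By \eqref{mom2}, if $F$ brings $\sum c_ne_n$ to rest, this new function brings $\sum\Theta(\la_n)c_ne_n$ to rest.

Suppose that each $e_n$, $n\ge n_0$, is brought to rest in some time by an admissible right side $F^{(n)}$. Let ${\bf f}_n\in\cR^J$ be the vector of transforms of its scalar controls. Choose a maximal subfamily ${\bf f}_{n_1},\dots,{\bf f}_{n_r}$ that is linearly independent over the meromorphic functions. Let $\Theta\not\equiv0$ be one of its $r\times r$ minors, with $\Theta=1$ if $r=0$. For any other $n\ge n_0$, Cramer's rule gives $\Theta_1,\dots,\Theta_r\in\cR$ with $\Theta{\bf f}_n=\sum_i\Theta_i{\bf f}_{n_i}$. Then $\Theta\hat F^{(n)}-\sum_i\Theta_i\hat F^{(n_i)}$ is the transform of a control supported in $\Omega$. It brings
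$$\Theta(\la_n)e_n-\sum_i\Theta_i(\la_{n_i})e_{n_i}$$
to rest. By part A, $\Theta(\la_n)=0$.

The function $\Theta$ is entire, and $e^{T'\la}\Theta(\la)$ is bounded in $\Re\la\le0$ for some $T'$. By the Blaschke condition, the sum of $1/|\la_n|$ over the distinct values $\la_n$ is finite. On the other hand, $|\la_n|\le C\mu_n$, and the gaps of $\{\mu_n\}$ are bounded by Lemma \ref{res}(3). Moreover, for fixed $\la<0$ the function $p(\la,\cdot)$ has at most two positive zeros, so each value $\la_n$ comes from at most two values $\mu_n$. The sum therefore diverges, a contradiction. $\Box$

\section{The cost of fast controls. Proof of Theorem \ref{T3} and the corollaries}\label{S5}

{\bf Proof of Theorem \ref{T3}, part A.} Here $q>1$ and $\beta=1/(q-1)$. Let $T\le1$, let $\mu$ be large, and put $\theta=\min(\ell/2,1/8)$. Let $\Gamma$ be the positively oriented boundary of the rectangle
$$R_{\mu/2}\le\Re\xi\le R_{3\mu/2},\qquad|\Im\xi|\le\theta\mu.$$
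With $g(\xi)=e^{-(\xi-\mu)^2/\mu}$ and $\psi_\mu$ from Lemma \ref{res}(3), define
$$z(t)=\frac1{2\pi i}\int_\Gamma g(\xi)e^{t\phi(\xi)}(\xi^2-A)^{-1}\psi_\mu\,2\xi\,d\xi
=\sum_{\mu_n\text{ inside }\Gamma}g(\mu_n)e^{t\phi(\mu_n)}(\psi_\mu)_n\f_n .$$
This is the second component of $e^{tM}Z$, where $Z=(A\phi(\sqrt A)^{-1}z(0),z(0))$.

On the horizontal sides $|g|\le e^{\theta^2\mu}\le e^{\ell\theta\mu/2}$, while Lemma \ref{res}(1) supplies the factor $e^{-\ell\theta\mu}$. On the vertical sides $|\Re\xi-\mu|\ge\mu/4$, so $|g|\le e^{-3\mu/64}$, and Lemma \ref{res}(2) applies. Hence there are $c_1,C_1>0$ such that, for all large $\mu$ and $0\le t\le T$,
$$\|z(t)\|_\Omega\le e^{C_1T\mu^q-c_1\mu},\qquad\|z(T)\|\ge\tfrac14e^{-C_1T\mu^q}.$$
The second bound comes from the modes with $|\mu_n-\mu|\le b$. By \eqref{obs},
$$K(T)\ge\tfrac14\exp(c_1\mu-2C_1T\mu^q).$$
For small $T$ we may take $\mu=(c_1/(4C_1T))^\beta$. Then $K(T)\ge\frac14e^{c_1\mu/2}$, which proves part A.

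\medskip
{\bf Proof of Theorem \ref{T3}, part B.} For $\al<1$ this follows from Theorem \ref{T1}. For $\al\ge1$ it is contained in Proposition \ref{LRprop} below, which we prove by the method of \cite{M3,M4} for completeness. Put $\sigma=\min(\al,2-\al)$. We need the following decay estimate, proved in the appendix.

\begin{lemma}\label{decay}
For $\rho>0$ there are $C,c>0$ with $\|e^{tM_n}\|\le Ce^{-cta_n^\sigma}$ for all $n$ and $t\ge0$.
\end{lemma}

\begin{prop}\label{LRprop}
Assume \eqref{spec}. Let $\al\in(1/2,3/2)$, $\rho>0$, and $\nu=1/(2\sigma-1)$. Then $K(T)\le\exp(CT^{-\nu})$ for $T\le1$.
\end{prop}
{\bf Proof:} Let $0<\tau\le1$, $L\ge1$, and first let $Z\in E_L\times E_L$. Take $h=\min(\tau,cL^{-2})$, with $c$ so small that $h\|M\|\le1/2$ on this space. Then $V=\Phi(hM)Z$ satisfies $\|Z\|\le2\|V\|$, and
$$V=\frac1h\int_0^h\eta(t/h)e^{tM}Z\,dt,\qquad MV=-\frac1{h^2}\int_0^h\eta'(t/h)e^{tM}Z\,dt.$$
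Lemma \ref{low} gives $\|Z\|\le\tau^{-3/2}e^{C\sqrt L}\|\cC e^{tM}Z\|_{L^2(\Omega\times(0,\tau))}$.

For general $Z$, apply this to the projection of $e^{\tau M}Z$ on $E_L\times E_L$, and estimate the other modes by Lemma \ref{decay}. With $y=\cC e^{tM}Z$ we get
$$\|e^{2\tau M}Z\|\le\tau^{-3/2}e^{C\sqrt L}\big(\|y\|_{L^2(\Omega\times(0,2\tau))}+e^{-c\tau L^\sigma}\|Z\|\big).$$
Take $\sqrt L=\Lambda\tau^{-\nu}$ with $\Lambda\ge1$, so that $\tau L^\sigma=\Lambda^{2\sigma}\tau^{-\nu}$. Put $\epsilon(\tau)=\exp(-(C+2)\Lambda\tau^{-\nu})$. Since $2\sigma>1$, for a large fixed $\Lambda$ we obtain
$$\epsilon(\tau)^2\|e^{2\tau M}Z\|\le\epsilon(\tau)\|y\|_{L^2(\Omega\times(0,2\tau))}+\epsilon(\tau/2)^2\|Z\|.$$
Apply this on the intervals $[2^{-k-1}T,2^{-k}T]$, $k\ge0$, with $\tau=2^{-k-2}T$, and add. The sum telescopes to $\epsilon(T/4)^2\|e^{TM}Z\|\le C\|y\|_{L^2(\Omega\times(0,T))}$. $\Box$

\medskip
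For the corollaries, note that $a^\al\le1+a^{\al'}$ if $\al\le\al'$. Therefore
\begin{equation}\label{mono}
\kappa_{\al'}(T)\le e^T\kappa_\al(T)\qquad(\al\le\al').
\end{equation}

{\bf Proof of Corollary \ref{C1}.} The inequality \eqref{spec} holds in all three cases. In case (a) we use the estimate of \cite{SAI} (see also \cite[Theorem 3]{AEI}):
$$\sum_{n\ge1}|c_n|^2\le e^{C/T}\int_0^T\Big|\sum_{n\ge1}c_ne^{in^2t}\Big|^2dt,\qquad T\le1.$$
Take $c_n=v_n\f_n(x)$ and integrate over $\Omega$. By the Riemann--Lebesgue lemma, $\inf_n\|\f_n\|_\Omega>0$. Hence $\kappa_0(T)\le e^{C/T}$ for $T\le1$. In case (b) the same bound is Miller's transmutation theorem \cite{M1,M2}. In case (c), $\kappa_0(T)<\infty$ for all $T>0$, by Jaffard \cite{J} for $d=2$ and Komornik \cite{Ko} in general. Now apply \eqref{mono} and Theorems \ref{T1}, \ref{T2} and \ref{T3}. $\Box$

\medskip
{\bf Proof of Corollary \ref{C2}.} The inclusions follow from Proposition \ref{LRprop} and Theorem \ref{T2}. By Theorem \ref{T1} and \eqref{mono}, $I$ is an interval independent of $\rho$. A rectangle gives $I=[0,3/2)$, by Corollary \ref{C1}.

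For the other extreme, let $D$ be the unit disc and $\Omega=\{|x|<r_0\}$ with $0<r_0<r_1<1$. We use the classical whispering gallery modes $v_m=J_m(k_mr)e^{im\vartheta}$, where $k_m\sim m$ is the first positive zero of the Bessel function $J_m$. In the variable $s=\log r$, the positive function $w=J_m(k_mr)$ satisfies
$$w_{ss}=(m^2-k_m^2r^2)w\ge(\epsilon m)^2w\qquad(r\le r_1)$$
for some $\epsilon>0$ and all large $m$. Since $w,w_s\to0$ as $s\to-\infty$, the function $r^{-\epsilon m}w$ is nondecreasing on $(0,r_1]$. It follows that $\|v_m\|_\Omega\le Ce^{-cm}\|v_m\|$. Testing \eqref{schr} on $v_m$ gives $\kappa_\al(T)=\infty$ for $\al\le1/2$ and small $T$. So $I=(1/2,3/2)$. $\Box$

\section{Conclusion}

For a smooth or convex domain and a non-dense control set of positive measure, null controllability in every time is now characterized for all $\al\in[0,2]$ and $\rho>0$. For $\al\le1/2$ it is equivalent to the validity of \eqref{schr} for all $T$. It always holds for $1/2<\al<3/2$, and it never holds for $\al\ge3/2$.

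Two questions are not settled here. The first is the case $\al\ge3/2$ for dense sets $\Omega$ whose complement has positive measure but contains no ball up to a null set. The results of \cite{AK} on weakly dissipative heat equations suggest that the answer depends on the fine structure of $\Omega$. The second is whether the left endpoint of the interval $I$ can lie strictly between $0$ and $1/2$.

\section{Appendix}

{\bf Proof of Lemma \ref{decay}:} Write $a=a_n$, and let $z=(z_1,z_2)$ solve $z'=M_nz$. Then $(|z|^2)'=-2\rho a^\al|z_2|^2$, and
$$\big(\Re z_1\bar z_2\big)'=a|z_2|^2-a|z_1|^2-\rho a^\al\Re z_1\bar z_2
\le-\frac a2|z_1|^2+\Big(a+\frac{\rho^2}2a^{2\al-1}\Big)|z_2|^2 .$$
So $E=|z|^2+2\epsilon a^{\sigma-1}\Re z_1\bar z_2$ satisfies
$$E'\le-\epsilon a^\sigma|z_1|^2-\big(2\rho a^\al-2\epsilon a^\sigma-\epsilon\rho^2a^{\sigma+2\al-2}\big)|z_2|^2 .$$
We have $\sigma\le1$, $\sigma\le\al$ and $\sigma+2\al-2\le\al$, and $a$ is bounded below by the first eigenvalue. Hence, for a small $\epsilon>0$ independent of $n$, we get $E\asymp|z|^2$ and $E'\le-ca^\sigma E$. $\Box$

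\end{document}
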